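# A Minimax Gumbel Law for Order-Preserving Quantile Curve Estimators at Confidence Levels above One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantile smoother with a positive kernel preserves order: raising a response never lowers the fitted curve. We determine how narrow a uniform confidence band around any estimator with this property can be. The covariate is univariate, the band covers an interior interval, the quantile curve has curvature at most $L$, and the design and noise are regular with a given variance bound. At confidence levels above $1/2$ the minimax coverage of a fixed-width band converges to a Gumbel law with the Bickel–Rosenblatt constant of the Epanechnikov kernel. The lower bound already holds for parabolas with asymmetric Laplace errors, where the minimax coverage converges at all levels to the larger of the Gumbel probability and $1/2$. The bound extends to every positive Lipschitz error density if the estimator also commutes with increasing transformations of the response. For the median with symmetric errors, uniform design and moderate slopes, the ordinary quantile smoother attains it.

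*Keywords:* Quantile Regression; Confidence Band; Minimax Lower Bound; Order Preservation; Extreme Value Theory; Kernel Smoothing

*JEL classification:* C14; C21

## 1 Introduction

A uniform confidence band for a quantile curve is often used to check a parametric specification, and the check is only as sharp as the band is narrow. Limit theorems for the maximal deviation describe the width of one particular band in great detail. Lower bounds for competing procedures have been much coarser.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., let $l(x)$ be the $p$-quantile of $Y$ given $X=x$, and write $\|\cdot\|$ for the supremum norm on $J=[0,1]$. Härdle and Song (2008) study the smoother $l_n(x)$ that minimises
$$\sum_{i=1}^n\rho_p(Y_i-\theta)K\{(X_i-x)/h\},\qquad \rho_p(u)=u\{p-\mathbf 1(u<0)\},$$
with a positive kernel $K$. For $h=n^{-\delta}$, $1/5<\delta<1/3$, they give a Gumbel limit for the standardised maximal deviation. The resulting band has width of order $(n^{\delta-1}\log n)^{1/2}$, and they use it to check a quadratic relation between age and log wages.

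Their estimator has two structural properties. It is non-decreasing in every $Y_i$, and it commutes with increasing transformations, so that smoothing log wages is the same as smoothing wages. The first property is shared by running medians and their iterates, M-smoothers with a positive kernel and monotone score, the Nadaraya–Watson estimator, and isotonic regression. We ask how far the band can be improved without giving it up.

Suppose that $|l''|\le L$ and that the design and noise satisfy the regularity and variance conditions of Section 2. With an explicit half-width $w_n(t)$ of order $(\log n/n)^{2/5}$, we show that
$$\sup_{\hat l\ \text{order-preserving}}\ \inf_{P}\ P\{\|\hat l-l\|\le w_n(t)\}\longrightarrow\exp(-e^{-t}),\tag{1}$$
whenever the right-hand side is at least $1/2$. The half-width is the maximal bias of the Epanechnikov smoother plus its standard deviation times the critical value of Bickel and Rosenblatt (1973). So the extreme value constant, which comes from counting the upcrossings of one Gaussian process, is also a bound for every order-preserving procedure. Parabolas suffice to force this bound, although a parametric fit estimates them at rate $n^{-1/2}$.

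The closest earlier results concern leading constants. Korostelev (1993) and Donoho (1994) found the first-order minimax sup-norm risk over Hölder classes, and Bertin (2004) and Gaïffas (2007) treated random designs. Dümbgen (2003) gave sharp first-order constants for bands under shape restrictions; see Dümbgen and Johns (2004) for sign-based bands. His constant $3^{2/5}/128^{1/5}$ for upper confidence bounds on convex curves is the leading constant of $w_n(t)$. The confidence level changes the width only by a relative amount of order $1/\log n$, so these results cannot distinguish one level from another. We know of no published lower bound that does. Later work on quantile bands, such as Chao et al. (2017) and Cattaneo et al. (2024), establishes the validity of particular constructions.

Several ideas are borrowed. The exponent $2/5$ is a statistical form of the saturation of positive operators (Korovkin, 1960). The Epanechnikov kernel as the solution of a pointwise problem with extremal parabolas goes back to Sacks and Ylvisaker (1978), and bias-aware intervals are developed by Armstrong and Kolesár (2020). Sup-inf representations of increasing operators are due to Matheron (1975), and the reduction of equivariant filters to signs is the threshold decomposition of Wendt et al. (1986). Passing to Gaussian noise through bin quantiles follows Brown et al. (2008). Changing the measure at the location of a maximum is in the spirit of Siegmund and Yakir (2000).

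Section 2 states the results and Section 3 proves them. Section 4 draws the consequences for confidence bands and describes what is not covered.

## 2 Results

Fix $p\in(0,1)$ and $L,\sigma>0$. The covariate takes values in $J_1=[-1,2]$, so that $J$ is interior. An estimator $\hat l(x;Y)$ may depend arbitrarily on the design and on an independent random variable. With these held fixed, we consider two properties.

**(O)** If $Y_i\ge Y_i'$ for all $i$, then $\hat l(x;Y)\ge\hat l(x;Y')$ for all $x\in J$.

**(E)** $\hat l\{x;\omega(Y_1),\dots,\omega(Y_n)\}=\omega\{\hat l(x;Y)\}$ for every increasing bijection $\omega$ of $\mathbb R$.

From now on $K(u)=\frac34(1-u^2)_+$. Then
$$\lambda(K)=\int K^2=\tfrac35,\qquad \lambda_2=\frac{\int (K')^2}{\lambda(K)}=\tfrac52,\qquad\int u^2K=\tfrac15 .$$
Put
$$h=\Big(\frac{3\sigma^2\log n}{2L^2n}\Big)^{1/5},\qquad \tau_n=\sigma\Big\{\frac{\lambda(K)}{nh}\Big\}^{1/2},\qquad\Lambda(t)=\exp(-e^{-t}).$$
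For $t\in\mathbb R$ and large $n$, define $z_n(t)>0$ and $w_n(t)$ by
$$\frac{\lambda_2^{1/2}}{2\pi h}\,e^{-z_n(t)^2/2}=e^{-t},\qquad w_n(t)=\frac{Lh^2}{10}+\tau_nz_n(t).\tag{2}$$
Up to $o\{(\log n)^{-1/2}\}$, $z_n(t)$ is the Bickel–Rosenblatt critical value $d_n+t\{2\log(1/h)\}^{-1/2}$. Explicitly,
$$w_n(t)=\frac{Lh^2}{2}\Big[1+\frac{2t-\frac25\log\log n+\log\frac{5}{8\pi^2}+\frac25\log\frac{2L^2}{3\sigma^2}+o(1)}{\log n}\Big].\tag{3}$$

In the *location model*, $X$ is uniform on $J_1$ and $Y=l(X)+\varepsilon$. The error is independent of $X$ and has a positive Lipschitz density $g$, with $P(\varepsilon\le0)=p$ and $3p(1-p)/g(0)^2=\sigma^2$. The *Laplace model* is the special case in which $g$ equals
$$g_*(u)=g(0)\exp\big[-g(0)\rho_p(u)/\{p(1-p)\}\big].$$
Let $\mathcal Q_R$ be the set of parabolas $l^\pm_{a,b}(x)=a+bx\pm Lx^2/2$ with $|a|,|b|\le R$.

**THEOREM 2.1** *Consider a sequence of estimators $\hat l$ in one of the following situations:*

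*(a) the Laplace model, with $\hat l$ satisfying (O);*

*(b) any fixed location model, with $\hat l$ satisfying (O) and (E).*

*Then, for all $t\in\mathbb R$ and $R>0$,*
$$\limsup_{n\to\infty}\ \inf_{l\in\mathcal Q_R}P\{\|\hat l-l\|\le w_n(t)\}\le\max\{\Lambda(t),\tfrac12\}+L/R .$$

The bound is attained over a much larger class. For a constant $M$, let $\mathcal P$ consist of the laws satisfying the following assumptions on $J_1$.

(A1) $l$ is differentiable and $l'$ is $L$-Lipschitz.

(A2) The design density $f_X$ is $M$-Lipschitz and $M^{-1}\le f_X\le M$.

(A3) $|F\{l(x)+u\,|\,x\}-p-f_0(x)u|\le Mu^2$ for all $u$, where $0<f_0\le M$ and $f_0$ is $M$-Lipschitz.

(A4) $p(1-p)/\{f_X(x)f_0(x)^2\}\le\sigma^2$.

Here $f_0(x)$ is the conditional density at the quantile, and (A4) bounds the usual asymptotic variance. No moments are needed. We take $M$ large enough that $\mathcal P$ contains the Laplace model for every curve satisfying (A1).

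Let $T_b(x)$ be the smallest $\theta$ with
$$\sum_{i=1}^nK\{(X_i-x)/h\}\big[\mathbf 1\{Y_i-b(X_i-x)\le\theta\}-p\big]\ge0,$$
and put $T_b(x)=Y_1$ if all the weights vanish. Thus $l_n=T_0$, which satisfies (O) and (E). In general $T_0$ has a bias that depends on the slope of $l$. We remove it by setting, with $\kappa_n=h^2\log n$,
$$\hat l_n(x)=\sup_{b\in\mathbb R}\ \min\big\{T_b(x),\ T_b(x-2h)+2hb+\kappa_n,\ T_b(x+2h)-2hb+\kappa_n\big\}.\tag{4}$$
The supremum is finite because
$$|T_b(x)-T_{b'}(x)|\le h|b-b'|.\tag{5}$$
Every $T_b$ satisfies (O), and hence so does $\hat l_n$. Neither estimator depends on $t$.

**THEOREM 2.2** *(a) For every $t\in\mathbb R$,*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P\{\|\hat l_n-l\|\le w_n(t)\}\ge\Lambda(t).$$
*(b) In a location model with $g(u)-g(-u)=O(u^2)$ as $u\to0$, the same holds for $l_n$, uniformly over the curves satisfying (A1) and $|l'|\le\log n$.*

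By the *minimax coverage* we mean the supremum over estimators of the infimum over laws of $P\{\|\hat l-l\|\le w_n(t)\}$.

**COROLLARY 2.1** *(i) Over $\mathcal P$, the minimax coverage among estimators satisfying (O) tends to $\Lambda(t)$ whenever $\Lambda(t)\ge1/2$.*

*(ii) In the Laplace model, over all polynomials of degree at most two with $|l''|\le L$, it tends to $\max\{\Lambda(t),1/2\}$ for every $t$.*

*(iii) In the setting of Theorem 2.2(b), the minimax coverage among estimators satisfying (O) and (E) tends to $\Lambda(t)$ whenever $\Lambda(t)\ge1/2$, and $l_n$ attains it. In the Laplace model with $p=1/2$, property (E) may be dropped.*

The lower bound rests on pairs of parabolas. A concave parabola can rise above a convex one on a single short interval and lie far below it elsewhere. These two curves are easy to tell apart. Yet a small change of the noise on the short interval puts every observation from the convex curve above its counterpart from the concave one, and an order-preserving estimator must then fail for one of them. We count such forced failures by assigning each to the location of the largest local average of the noise. This count produces Rice's constant $\lambda_2^{1/2}/2\pi$.

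## 3 Proof

Throughout, $t$ is fixed, $z=z_n(t)$, $w=w_n(t)$ and $z_0=(\frac25\log n)^{1/2}$. From (2),
$$\tau_nz_0=\tfrac25Lh^2,\qquad \frac{2w}{Lh^2}=\frac15+\frac45\,\frac z{z_0},\qquad z-z_0=O\Big(\frac{\log\log n}{z}\Big).\tag{6}$$
Let $r=K*K/\lambda(K)$. Since $1-r(s)=\int\{K(u+s)-K(u)\}^2du/\{2\lambda(K)\}$, we have
$$r(s)=1-\lambda_2s^2/2+o(s^2)\ \ (s\to0),\qquad 1-r(s)\ge cs^2\ \ (|s|\le3).\tag{7}$$

The first lemma extracts a Gaussian component from Laplace errors by addition, so that (O) is retained. Put $I=g(0)^2/\{p(1-p)\}=3/\sigma^2$.

**LEMMA 3.1** *Let $\varepsilon_1,\dots,\varepsilon_m$ be i.i.d. with density $g_*$, let $\hat\theta$ be their $\lceil pm\rceil$-th order statistic, and put $\Xi_i=\varepsilon_i-\hat\theta$. Let $\zeta\sim N\{0,(mI)^{-1}\}$ be independent of $\Xi$. The squared Hellinger distance between the laws of $(\varepsilon_i)_i$ and $(\Xi_i+\zeta)_i$ is $O(m^{-1/2}\log^6m)$.*

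**Proof.** Given $\Xi$, the density of $\hat\theta$ is proportional to $\prod_ig_*(\Xi_i+u)$. Write this as a constant times $e^{-H(u)}$ with $H(0)=0$. The function $H$ is convex. If $F_m$ is the empirical distribution function of the $\varepsilon_i$, then
$$H'(u)=\frac{m\,g(0)}{p(1-p)}\{p-F_m(\hat\theta-u)\}\quad\text{a.e.}$$

Let $a=m^{-1/2}\log m$. With probability $1-O(m^{-2})$ we have $|\hat\theta|\le a$ and
$$\sup_{|s|\le2a}|F_m(s)-F_m(0)-g(0)s|\le m^{-3/4}\log^2m .$$
The first bound is Hoeffding's inequality. The second follows from Bernstein's inequality on a grid of mesh $1/m$ and monotonicity, as in Bahadur (1966).

Since $F_m(\hat\theta)=p+O(1/m)$, on this event
$$H(u)=mIu^2/2+O(m^{-1/4}\log^3m),\qquad|u|\le a.$$
By convexity, $H(u)\ge(I/4)(|u|/a)\log^2m$ for $|u|\ge a$. Hence the conditional law of $\hat\theta$ and the law of $\zeta$ both give mass $O(m^{-2})$ to $\{|u|>a\}$, and on $[-a,a]$ their densities have ratio $1+O(m^{-1/4}\log^3m)$. Averaging the conditional squared Hellinger distance over $\Xi$ gives the result. $\square$

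We now set up the Gaussian problem. Divide $J_1$ into *cells* of length $1/\lceil n^{1/4}\rceil$, and let $m_c$ be the number of design points in cell $c$. With probability tending to one,
$$m_c=\frac{n}{3\lceil n^{1/4}\rceil}\{1+O(n^{-1/3})\}\quad\text{for all }c.\tag{8}$$
We fix such a design; all estimates below are uniform over these designs. Let $\zeta=(\zeta_c)$ have independent $N\{0,(m_cI)^{-1}\}$ coordinates. It is a standard Gaussian vector for the inner product $\langle v,v'\rangle=\sum_cm_cI\,v_cv'_c$.

Put $w'=w(1+1/n)$ and $h_*=(2w'/L)^{1/2}$, so that $h_*/h\to1$. Divide $J$ into *blocks*, each an interval made of cells, with length between $n^{-1/10}$ and $2n^{-1/10}$. Fix $\gamma>0$. A *site* is a point of $(\gamma h_*/z)\mathbb Z$ that lies in a block, at distance at least $n^{-1/8}$ from its ends. There are $\{1+o(1)\}z/(\gamma h_*)$ sites.

For a site $y$ let
$$\beta_y(x)=2w'-L(x-y)^2,\qquad v_y(c)=\sup_{x\in c}\beta_y(x)_+ .$$
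The vector $v_y$ is supported in the block of $y$. As $\beta_y(x)_+=\frac83w'K\{(x-y)/h_*\}$, a Riemann sum and (8) give
$$\langle v_y,v_{y'}\rangle=4\tilde z^2\big[r\{(y-y')/h_*\}+O(n^{-1/20})\big],\qquad\tilde z^2=\frac{16nw'^2h_*}{15\sigma^2}.\tag{9}$$
By (6), $\tilde z=z_0\{2w'/(Lh^2)\}^{5/4}=z+o(1/z)$. Put
$$z_*=\tilde z+z^{-2},\qquad e_y=v_y/\langle v_y,v_y\rangle^{1/2},\qquad r_{yy'}=\langle e_y,e_{y'}\rangle .$$
Then, for large $n$,
$$2z_*e_y\ge(1+\tfrac12z^{-3})\,v_y\ \text{ coordinatewise},\qquad\frac{\lambda_2^{1/2}}{2\pi h_*}e^{-z_*^2/2}\to e^{-t}.\tag{10}$$

Call $(\zeta,\zeta')$ a *conflict at the site $y$* if all coordinates of both vectors are at most $n^{-1/3}$ in absolute value, and $\zeta-\zeta'=2z_*e_y$ on the block of $y$. With $N$ standard normal, let
$$\nu_\gamma=e^{-t}\,\frac{(2\pi)^{1/2}}{\lambda_2^{1/2}\gamma}\,P(|N|<\lambda_2^{1/2}\gamma/2).$$
Note that $\nu_\gamma\to e^{-t}$ as $\gamma\to0$.

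**LEMMA 3.2** *Uniformly over Borel sets $D,U$ such that $D\times U$ contains no conflict,*
$$P(\zeta\in D)+P(\zeta\in U)\le\max\{2e^{-\nu_\gamma},1\}+o(1).$$

**Proof.** The standard deviations of the $\zeta_c$ are of order $n^{-3/8}$. At a cost $o(1)$ we may therefore take $D$ and $U$ to be compact subsets of $\{\max_c|\zeta_c|\le n^{-1/3}\}$. Let $D_j,U_j$ be their projections on the coordinates of block $j$, with Gaussian measures $1-d_j$ and $1-u_j$. Put $d=\sum_jd_j$ and $u=\sum_ju_j$. The blocks are independent, so
$$P(\zeta\in D)\le e^{-d},\qquad P(\zeta\in U)\le e^{-u}.\tag{11}$$

*Step 1: counting forced failures.* Work in the coordinate space of block $j$, with standard Gaussian density $\phi$. For a site $y$ of this block let
$$M_y=\{\mu:\ |\langle\mu,e_y-e_{y'}\rangle|<z_*(1-r_{yy'})\text{ for all other sites }y'\text{ of the block}\}.$$
If $\mu\in M_y$, then $y$ is the unique maximiser of $y'\mapsto\langle\mu+z_*e_y,e_{y'}\rangle$ and the unique minimiser of $y'\mapsto\langle\mu-z_*e_y,e_{y'}\rangle$. So the sets $M_y+z_*e_y$ are pairwise disjoint, and so are the sets $M_y-z_*e_y$.

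For every $\mu$, either $\mu+z_*e_y\notin D_j$ or $\mu-z_*e_y\notin U_j$. Otherwise these two vectors would extend to a conflict in $D\times U$. Hence, for every $s\in\mathbb R$,
$$\begin{aligned}e^sd_j+e^{-s}u_j&\ge\sum_y\int_{M_y}\min\{e^s\phi(\mu+z_*e_y),\,e^{-s}\phi(\mu-z_*e_y)\}\,d\mu\\&=e^{-z_*^2/2}\sum_y\mathsf E\big[\mathbf 1(\mu\in M_y)\,e^{-|s-z_*\langle\mu,e_y\rangle|}\big],\end{aligned}\tag{12}$$
where $\mu$ is now standard Gaussian.

Write $\mu=\xi e_y+\mu^\perp$ with $\xi=\langle\mu,e_y\rangle$. Let $A_y$ be the event that
$$|\langle\mu^\perp,e_{y'}\rangle|<(z_*-1)(1-r_{yy'})\tag{13}$$
for all other sites $y'$ of the block. This event is independent of $\xi$, and together with $|\xi|\le1$ it implies $\mu\in M_y$. For fixed $s$, the expectation in (12) is therefore at least
$$P(A_y)\,\mathsf E\big[\mathbf 1(|\xi|\le1)e^{-|s-z_*\xi|}\big]=P(A_y)\,\frac{2+o(1)}{(2\pi)^{1/2}z}.\tag{14}$$

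*Step 2: the probability of $A_y$.* The variable in (13) has variance $1-r_{yy'}^2$. So (13) fails with probability at most
$$2\exp\Big\{-\frac{(z_*-1)^2(1-r_{yy'})}{2(1+r_{yy'})}\Big\}.$$
If $|y-y'|>3h_*$, then $r_{yy'}=0$ and this bound equals $hn^{o(1)}$. A block has $O(n^{-1/10}z/h)$ sites, so these distant sites contribute $o(1)$.

Write the remaining sites as $y_k=y+k\gamma h_*/z$. By (7) and (9), the bound for $y_k$ is at most $2\exp(-c'\gamma^2k^2)$. The sites with $|k|>k_0$ thus contribute an amount that tends to zero as $k_0\to\infty$, uniformly in large $n$.

For $|k|\le k_0$ put $V_k=z\langle\mu^\perp,e_{y_k}\rangle$. Again by (7) and (9),
$$\operatorname{Cov}(V_k,V_{k'})=z^2(r_{y_ky_{k'}}-r_{yy_k}r_{yy_{k'}})\to\lambda_2\gamma^2kk',$$
$$z(z_*-1)(1-r_{yy_k})\to\lambda_2\gamma^2k^2/2 .$$
So $(V_k)$ converges in law to $(k\gamma\lambda_2^{1/2}N)$, and all the limiting constraints hold when $|N|<\lambda_2^{1/2}\gamma/2$. Uniformly in $y$, it follows that
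$$P(A_y)\ge P(|N|<\lambda_2^{1/2}\gamma/2)-o(1).$$

*Step 3: optimisation.* Sum (12) over the blocks, and use (10), (14) and the number of sites. For every fixed $s$ this gives
$$e^sd+e^{-s}u\ge2\nu_\gamma-o(1).$$
Take any sequence of pairs $(D,U)$, and a subsequence along which $(d,u)\to(d_*,u_*)\in[0,\infty]^2$. If one limit is infinite, then $e^{-d_*}+e^{-u_*}\le1$. Otherwise, minimising over $s$ gives $d_*u_*\ge\nu_\gamma^2$, and hence
$$e^{-d_*}+e^{-u_*}\le\sup_{x\ge0}\{\exp(-\nu_\gamma e^x)+\exp(-\nu_\gamma e^{-x})\}.$$
The derivative of the function in braces has the sign of $\nu_\gamma\sinh x-x$. Since $\sinh(x)/x$ increases, the function has no interior maximum. Its supremum is therefore $\max\{2e^{-\nu_\gamma},1\}$, and (11) completes the proof. $\square$

**Proof of Theorem 2.1.** Let $F_g$ and $F_*$ be the distribution functions of $g$ and $g_*$, and put $\chi=F_*^{-1}\circ F_g$. This is an increasing bijection with $\chi(0)=0$. Its derivative is continuous and positive, and $\chi'(u)=1+O(u)$ near zero. In case (a), $\chi$ is the identity.

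The variables $\varepsilon_i^*=\chi(\varepsilon_i)$ have density $g_*$. Apply Lemma 3.1 in each cell. The squared Hellinger distances sum to $O(n^{1/4-3/8}\log^6n)=o(1)$. Up to an error $o(1)$ in total variation, which does not depend on $l$, we may thus assume that
$$Y_i=l(X_i)+\chi^{-1}(\varepsilon_i^*),\qquad\varepsilon_i^*=\Xi_i+\zeta_{c(i)},$$
where $c(i)$ is the cell of $X_i$ and $\zeta$ is independent of $\Xi$.

Condition on the design, on $\Xi$, and on the randomisation of the estimator. Call a pair $(l,\zeta)$ *successful* if the corresponding data give $|\hat l-l|\le w$ at all sites. Let $S_\pm(\zeta)$ be the set of $(a,b)\in[-R,R]^2$ for which $(l^\pm_{a,b},\zeta)$ is successful, and let $A_\pm(\zeta)$ be its area divided by $4R^2$.

Let $(\zeta,\zeta')$ be a conflict at $y$. For $(a,b)\in[-R,R]^2$ put
$$l^+=l^+_{a,b},\qquad l^-=l^-_{a+2w'-Ly^2,\;b+2Ly},\qquad\theta=l^+(y)+w'=l^-(y)-w'.$$
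Then $l^--l^+=\beta_y$. We claim that, for large $n$ and all $i$,
$$\zeta_{c(i)}-\zeta'_{c(i)}\ge\chi\{\theta-l^+(X_i)\}-\chi\{\theta-l^-(X_i)\}.\tag{15}$$
The right-hand side equals $\chi'(s_i)\beta_y(X_i)$, where $s_i$ lies in a bounded set that depends only on $R$ and $L$. There are three cases.

- If $|X_i-y|\le h_*$, then $s_i=O(h)$. The right-hand side is at most $\{1+O(h)\}v_y\{c(i)\}$, and (10) gives (15).
- Elsewhere in the block of $y$, the right-hand side is negative and the left-hand side is non-negative.
- Outside that block, $|X_i-y|\ge n^{-1/8}$. The right-hand side is at most $-cn^{-1/4}$, while the left-hand side is at least $-2n^{-1/3}$.

Let $Y$ and $Y'$ be the data generated by $(l^+,\zeta)$ and $(l^-,\zeta')$. In case (a), (15) says that $Y_i\ge Y_i'$ for all $i$.

In case (b), (15) shows that $Y_i\le\theta$ implies $Y_i'\le\theta$, and that $Y_i<\theta$ implies $Y'_i<\theta$. For large enough $C$, the map
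$$\omega(u)=\theta+C(u-\theta)_+-C^{-1}(\theta-u)_+$$
therefore satisfies $\omega(Y_i)\ge Y_i'$ for all $i$. Properties (O) and (E) give $\hat l(y;Y')\le\omega\{\hat l(y;Y)\}$.

In both cases, $\hat l(y;Y)\le\theta$ implies $\hat l(y;Y')\le\theta$. If both pairs were successful, we would have $\hat l(y;Y)<\theta<\hat l(y;Y')$, which is impossible.

So $S_-(\zeta')$ is disjoint from the translate of $S_+(\zeta)$ by $(2w'-Ly^2,2Ly)$. This translation moves a fraction at most $\eta=3L/(2R)$ of the square outside it. Hence
$$A_+(\zeta)+A_-(\zeta')\le1+\eta\quad\text{for every conflict }(\zeta,\zeta').$$
For $0<s<1$, Lemma 3.2 now applies to $D=\{A_+>s+\eta\}$ and $U=\{A_->1-s\}$. Integrating over $s$ yields
$$\tfrac12\{\mathsf EA_+(\zeta)+\mathsf EA_-(\zeta)\}\le\max\{e^{-\nu_\gamma},\tfrac12\}+\eta/2+o(1).$$
The left-hand side is the conditional probability of success under the uniform prior on $\mathcal Q_R$. The bound is uniform in the conditioning variables, and success is necessary for $\|\hat l-l\|\le w$. Average over these variables, let $n\to\infty$, and then let $\gamma\to0$. $\square$

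For the upper bound we use three published results.

1. (Tusnády, 1977.) The empirical process of $n$ uniform points in the unit square can be coupled with a Brownian bridge with supremum error $O_P(n^{-1/2}\log^2n)$.
2. (Chernozhukov et al., 2014, Corollary 5.1.) Let a pointwise measurable class of functions be bounded by one, have uniform covering numbers at most $(A/\epsilon)^v$, and have second moments at most $s^2\le1/2$. Then the expected supremum of the centred sums is at most $C\{(ns^2\log\frac1s)^{1/2}+\log\frac1s\}$, where $C$ depends only on $A$ and $v$.
3. (Rice's formula; Leadbetter et al., 1983, Chapter 7.) If $G$ is a centred stationary Gaussian process with covariance $r(\cdot/h)$, then on an interval of length $\ell$,
$$P(\sup G>u)\le1-\Phi(u)+\frac{\ell\lambda_2^{1/2}}{2\pi h}e^{-u^2/2}.\tag{16}$$

Define
$$B(x)=\int K(u)\{l(x+hu)-l(x)\}du,\qquad\tau(x)=\Big\{\frac{p(1-p)\lambda(K)}{nhf_X(x)f_0(x)^2}\Big\}^{1/2}.$$
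By (A1) and (A4),
$$|B|\le B_0:=Lh^2/10,\qquad|B'|\le3Lh/8,\qquad\tau\le\tau_n.\tag{17}$$

**LEMMA 3.3** *On a suitable probability space there is a process $G$ as in (16) such that, with probability tending to one uniformly over $\mathcal P$,*
$$T_b(x)=l(x)+B(x)+\tau(x)G(x)+O(h^{9/4})\tag{18}$$
*uniformly for $x\in[-\frac12,\frac32]$ and $|b-l'(x)|\le3h\log n$. In the setting of Theorem 2.2(b), (18) also holds for $b=0$.*

**Proof.** Write $K_i=K\{(X_i-x)/h\}$ and $q=f_Xf_0$, which is bounded away from zero. For $|\theta-l(x)|\le h^2\log n$ put
$$S=\frac1{nh}\sum_iK_i\big[\mathbf 1\{Y_i\le\theta+b(X_i-x)\}-p\big],\qquad Z(x)=\frac1{nh}\sum_iK_i\big[p-\mathbf 1\{Y_i\le l(X_i)\}\big].$$

The summands of $nh(S+Z)$ are products of a translated kernel with the difference between the indicator of a half-plane and a fixed indicator. Their covering numbers are polynomial, with absolute constants. In both cases of the lemma, $|\theta+b(X_i-x)-l(X_i)|=O(h\log n)$ whenever $K_i>0$, so their second moments are $O(h^2\log n)$. The second result above and Markov's inequality give, uniformly and with probability tending to one,
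$$S=\mathsf ES-Z(x)+O(h^{9/4}).$$

Next we show that
$$\mathsf ES=q(x)\{\theta-l(x)-B(x)\}+O(h^3\log^3n).\tag{19}$$
If $|b-l'(x)|\le3h\log n$, then $\theta+bhu-l(x+hu)=O(h^2\log n)$ for $|u|\le1$. So (19) follows from (A2), (A3) and the symmetry of $K$.

In the second case write $\theta-l(x+hu)=-l'(x)hu+\Delta(u)$, where $\Delta(u)=O(h^2\log n)$. Since $g$ is Lipschitz,
$$F_g\{\theta-l(x+hu)\}=F_g\{-l'(x)hu\}+g(0)\Delta(u)+O(h^3\log^2n).$$
The assumption on $g$ gives $F_g(s)+F_g(-s)-2p=O(|s|^3)$. Integrating against $K$ yields (19) again.

The indicators in $Z$ are Bernoulli variables independent of the design. We may represent them as $\mathbf 1(U_i\le p)$, with $(F_X(X_i),U_i)$ uniform on the unit square. Tusnády's theorem gives a Wiener process $W$ such that, uniformly in $x$,
$$\sum_{X_i\le x}\{p-\mathbf 1(U_i\le p)\}=\{np(1-p)\}^{1/2}\int_{-1}^xf_X^{1/2}\,dW+O_P(\log^2n).$$
Put $G(x)=\{h\lambda(K)\}^{-1/2}\int K\{(v-x)/h\}\,dW(v)$. The function
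$$v\mapsto K\{(v-x)/h\}\{f_X(v)^{1/2}-f_X(x)^{1/2}\}$$
has total variation $O(h)$. Integration by parts therefore gives
$$Z(x)=q(x)\tau(x)G(x)+O_P\{n^{-1/2}+(nh)^{-1}\log^2n\}.$$

Altogether,
$$S=q(x)\{\theta-l(x)-B(x)-\tau(x)G(x)\}+O(h^{9/4}).$$
By (16) and (17), $B+\tau G=O(h^2)$ uniformly, with probability tending to one. The sign change of $S$ thus occurs inside the range considered for $\theta$. As $S$ is non-decreasing in $\theta$, (18) follows. $\square$

**Proof of Theorem 2.2.** Work on the event of Lemma 3.3. Fix $x\in J$ and put $b_0=l'(x)$. Then
$$T_{b_0}(x)=l(x)+O(h^2),\qquad T_{b_0}(x\pm2h)\mp2hb_0=l(x)+O(h^2).$$
At $b=b_0$ the minimum in (4) is therefore $T_{b_0}(x)$.

If $b-b_0>3h\log n$, then by (5) the third term in (4) is at most
$$l(x)+O(h^2)-h(b-b_0)+\kappa_n<T_{b_0}(x).$$
The second term gives the same bound when $b-b_0<-3h\log n$. Hence
$$T_{b_0}(x)\le\hat l_n(x)\le\sup_{|b-b_0|\le3h\log n}T_b(x),$$
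and $\hat l_n$ has the expansion (18). In case (b), so does $l_n$.

It remains to bound from below the probability that $\|B+\tau G\|\le B_0+\tau_nz'$, where $z'=z-Ch^{9/4}/\tau_n=z-o(1/z)$. By (6), $B_0/(2\tau_n)=z_0/8$. By (16),
$$P(\|G\|\le z'+z_0/8)\to1.\tag{20}$$

Divide $J$ into $\lceil10/h\rceil$ equal segments, each of length $\ell$. By (17), $B$ varies by less than $B_0/2$ on a segment. So segment $j$ has a deterministic sign $s_j$ with $s_jB\ge-B_0/2$ throughout it. On the event in (20),
$$-s_j(B+\tau G)\le B_0+\tau_nz'\quad\text{on segment }j.$$
The same bound holds for $s_j(B+\tau G)$ unless the event
$$E_j=\{s_jG>z'\text{ somewhere on segment }j\}$$
occurs. Since $1-\Phi(z')=o(h)$, (2) and (16) give $P(E_j)\le\ell\{e^{-t}+o(1)\}$.

Group the segments into runs of length about $h^{1/2}$, separated by gaps of 25 segments. The events in the gaps have total probability $O(h^{1/2})$. The gaps are longer than $2h$, so different runs are independent. Let $\pi_k$ be the probability that some $E_j$ occurs in run $k$. Then $\max_k\pi_k\to0$ and $\sum_k\pi_k\le e^{-t}+o(1)$. Therefore
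$$P(\text{no }E_j\text{ occurs})\ge\prod_k(1-\pi_k)-o(1)\ge\Lambda(t)-o(1),$$
uniformly over the class. $\square$

**Proof of Corollary 2.1.** For large $n$, each of the three classes contains $\mathcal Q_R$. The upper bounds on the coverage follow from Theorem 2.1 on letting $R\to\infty$. Theorem 2.2 shows that $\Lambda(t)$ is attained.

For the value $1/2$ in (ii), draw a fair sign $s$, apply $\hat l_n$ to the responses $Y_i-sLX_i^2/4$, and add $sLx^2/4$ to the result. This estimator satisfies (O). With probability at least $1/2$, the transformed parabola has curvature at most $L/2$ in absolute value. In that case $|B|\le B_0/2$, and (18) and (20) show that the coverage tends to one. $\square$

## 4 Application

Fix $\alpha<1/2$ and put $t_\alpha=-\log|\log(1-\alpha)|$. By Theorem 2.2, the band $\hat l_n\pm w_n(t_\alpha)$ has asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal P$. The undersmoothed band of Härdle and Song is wider by a factor of order $n^{(\delta-1/5)/2}(\log n)^{1/10}$.

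No further gain is possible under (O). Suppose that a band $\hat l\pm w_n$, with deterministic $w_n$ and an order-preserving centre, has the same uniform coverage, even if only for parabolas with $|l''|\le L$ in the Laplace model. Theorem 2.1 forces $w_n\ge w_n(t)$ eventually, for every $t<t_\alpha$. By (3),
$$w_n\ge w_n(t_\alpha)\{1-o(1/\log n)\}.$$
Thus the rate, the leading constant, the $\log\log n$ term and the constant after it in (3) are all optimal.

The contaminated normal error density in the simulation of Härdle and Song is symmetric, positive and Lipschitz. Corollary 2.1(iii) therefore applies to median regression with this error law. Among estimators that share its two structural properties, their smoother is minimax to Gumbel precision once it uses the Epanechnikov kernel and the bandwidth $h$ of Section 2.

The results have three limits. First, the lower bound does not apply to estimators that violate (O), such as bias-corrected estimators and, in general, local polynomial quantile fits or smoothers whose bandwidth depends on the responses. Second, the optimal band uses the bounds $L$ and $\sigma$, and we do not treat adaptation to them. Third, when $\Lambda(t)<1/2$, the minimax coverage over the full class $\mathcal P$ is shown only to lie asymptotically between $\Lambda(t)$ and $1/2$.
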